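# The Cost of Dimension for Regression in Tensor Product Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tensor product Sobolev spaces, the number $D$ of active features enters the known regression rates only through a power of $\log n$. These rates treat $D$ as fixed and the feature distribution as nearly uniform. We remove both restrictions. For the sparse tensor product model with a bounded regression function and an arbitrary feature distribution, we determine the minimax risk up to a constant factor, simultaneously for all sample sizes, active dimensions and ambient dimensions. The answer is expressed through a concave optimization problem for a single feature. For the unit ball of the first-order Sobolev space, consistent estimation from $d$ features is possible if and only if $(\coth 1)^D+D\log(ed/D)=o(n)$. For a general product kernel we find the exact minimax exponent as a function of $D/\log n$, and we show that independent features are least favourable. For Gaussian and Laplace kernels, rates polynomially faster than $n^{-1/2}$ begin at a threshold set by the Holevo capacity of the univariate kernel.

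## 1 Introduction

A nonparametric model for many features has to allow interactions without demanding an impossible amount of data. Tensor product spaces are a standard compromise. With $D$ features and smoothness $s$, their minimax rate is $(\log^{D-1}(n)/n)^{2s/(2s+1)}$ (Lin, 2000), so the power of $n$ is the univariate one. Zhang and Simon (2022) showed that this advantage survives feature selection. When $D$ of $d$ features are active and $s=1$, their penalized sieve estimator has squared error
$$O_p\Big(\log(d)\log(n)\,\{\log^{D-1}(n)/n\}^{2/3}\Big).\tag{1}$$

Such bounds do not say how much of the curse of dimensionality has been removed. Their constants depend on $D$. Even if the constants are ignored, (1) is uninformative once $D$ exceeds $\log n/\log\log n$. The joint density of the features is also assumed to be bounded above and below, and such bounds deteriorate exponentially with the dimension even for independent features with a common nonuniform marginal.

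In this paper we determine the cost of dimension with no assumption on the feature distribution. Theorem 4.1 gives the minimax risk of the sparse model for all $n$, $D$ and $d$, with constants that depend only on the univariate space. Theorem 3.3 gives the minimax exponent for a general product kernel when $D$ is proportional to $\log n$. Both results reduce an optimization over all joint distributions to an optimization over the distribution of one feature. The solution of that univariate problem also supplies the basis, and the ordering, of an optimal sieve.

Growing dimension has been studied for a prescribed product measure, where the eigenvalues are explicit. See Ingster and Suslina (2007) for white noise, and Lifshits and Tulyakova (2006), Kühn, Sickel and Ullrich (2015) and Krieg (2018) for approximation. Janz, Akhavan and Tsybakov (2026) give two-sided rates for the worst-case effective dimension and information gain in fixed dimension. Here the dimension grows and the design is arbitrary at the same time.

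One ingredient is classical in finite dimensions. The optimality condition in Proposition 2.1 is an equivalence theorem in the sense of Kiefer (1974). Its behaviour under products is known in optimal design (Schwabe, 1996) and in quantum channel coding (Ogawa and Nagaoka, 1999, following Arimoto, 1973). It leads to a Chernoff-type upper bound on the risk. Our contributions are to show that this bound has the right exponent for general kernels and, in Sobolev spaces, to find the exact factor that it loses. The latter is a correction of the type of Bahadur and Rao (1960), which must here hold uniformly over all dependent designs.

**Notation:** The $i$-th entry of $\mathbf x$ is $x^i$, and $\mathbf x^S=(x^i)_{i\in S}$. A *design* is a probability distribution of the features. Logarithms are natural. The constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend at most on the univariate kernel.

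## 2 Univariate Spaces and Least Favourable Designs

Let $k\ne0$ be a continuous positive semidefinite kernel on a compact metric space $\mathcal X$. Write $H$ for its reproducing kernel Hilbert space, $k_x=k(x,\cdot)$, and $\kappa=\max_xk(x,x)$. Our main example uses the cosine basis $\phi_1=1$, $\phi_j(x)=\sqrt2\cos((j-1)\pi x)$.

**(Sob)** $\mathcal X=[0,1]$ and $k(x,y)=\sum_j\omega_j\phi_j(x)\phi_j(y)$ is strictly positive, with $\omega_1=1$ and $\omega_j\asymp j^{-2s}$ for some $s>1/2$.

The Sobolev space $W_1$, with squared norm $\int f^2+\int f'^2$, satisfies (Sob). It has
$$\omega_j=\frac1{1+\pi^2(j-1)^2},\qquad k(x,y)=\frac{\cosh(\min(x,y))\cosh(1-\max(x,y))}{\sinh1},\qquad\kappa=\coth1.$$
So do the cosine ellipsoids $\omega_j=j^{-2s}$ of Zhang and Simon (2022). Their kernels are positive because $j^{-2s}$ is a mixture of geometric sequences, each of which produces a Poisson kernel.

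A design $\mu$ defines the operator $T_\mu=\int k_x\otimes k_x\,d\mu(x)$ on $H$. Its nonzero eigenvalues $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$ are the Mercer eigenvalues of $k$ in $L_2(\mu)$. Our results are stated in terms of
$$Z_\alpha=Z_\alpha(k)=\sup_\mu\sum_j\lambda_j(\mu)^\alpha,\qquad0<\alpha\le1.\tag{2}$$
The objective is concave in $\mu$, and $Z_1=\kappa$. Put $\alpha_0=\inf\{\alpha:Z_\alpha<\infty\}$. Under (Sob), $\alpha_0=1/(2s)$.

**Proposition 2.1.** *Let $\alpha_0<\alpha<1$. The supremum (2) is attained, and all maximizers $\mu_\alpha$ give the same operator $T_\alpha$. This operator is injective. Its eigenvalues $\lambda_j$ and $H$-orthonormal eigenfunctions $e_j$ satisfy*
$$\sum_j\lambda_j^\alpha=Z_\alpha,\qquad\sum_j\lambda_j^{\alpha-1}e_j(x)^2\le Z_\alpha\quad\text{for every }x\in\mathcal X.\tag{3}$$

The second bound holds at every point. It can therefore be multiplied across features, whatever their dependence.

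## 3 Tensor Product Models with Arbitrary Designs

We observe $n\ge2$ independent copies of $(\mathbf X,Y)$, where
$$Y=f^0(\mathbf X)+\xi,\qquad|f^0(\mathbf X)|\le1\ \text{a.s.},\qquad E[e^{t\xi}\mid\mathbf X]\le e^{t^2/2}\ \text{ for all }t\in\mathbb R.\tag{4}$$
The design $\rho$ of $\mathbf X$ is arbitrary and unknown. For a continuous kernel $K$ on a compact metric space, define
$$\mathfrak M_n(K,Q)=\inf_{\hat f}\ \sup\ E\|\hat f-f^0\|_{L_2(\rho)}^2,$$
where the supremum is over all distributions satisfying (4) and $\|f^0\|_K\le Q$. Using the eigenvalues of $K$, define the effective dimensions
$$N_\rho(\lambda)=\sum_j\min\{1,\lambda_j(\rho)/\lambda\},\qquad N^*(\lambda)=\sup_\rho N_\rho(\lambda).$$

**Theorem 3.1.** *If $Q^2\max_{\mathbf x}K(\mathbf x,\mathbf x)\ge1$, then, with absolute constants,*
$$\mathfrak M_n(K,Q)\asymp\min\Big\{1,\ \inf_{\lambda>0}\big(Q^2\lambda+N^*(\lambda)/n\big)\Big\}.$$
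*Kernel ridge regression, clipped to $[-1,1]$, attains this rate.*

The tensor product model has the kernel $k^{\otimes D}(\mathbf x,\mathbf y)=\prod_{i=1}^Dk(x^i,y^i)$. For $W_1$, the corresponding squared norm is $\sum_{\mathbf a\in\{0,1\}^D}\|\partial^{\mathbf a}f\|_{L_2}^2$. Under a dependent design, the eigenvalues of $k^{\otimes D}$ have no product structure. The supremum (2) nevertheless factorizes.

**Proposition 3.2.** *For $0<\alpha\le1$, $Z_\alpha(k^{\otimes D})=Z_\alpha(k)^D$.*

It follows that $N^*(\lambda)\le\lambda^{-\alpha}Z_\alpha^D$. This bound has the right exponent.

**Theorem 3.3.** *Let $k$ be any kernel as in Section 2 with $\kappa\ge1$. If $n\to\infty$ and $D/\log n\to\beta\in(0,\infty)$, then*
$$\mathfrak M_n(k^{\otimes D},1)=n^{-\theta(\beta)+o(1)},\qquad\theta(\beta)=\max\Big\{0,\ \sup_{0<\alpha\le1}\frac{1-\beta\log Z_\alpha}{1+\alpha}\Big\}.$$
*The lower bound holds already over designs that have independent coordinates and are known to the statistician.*

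Rescaling $k$ covers radii that grow exponentially in $D$.

### 3.1 Unravelling by Least Favourable Eigenvalues

To obtain rates up to constants, we construct a sieve. For a finite-dimensional subspace $V$ of $H^{\otimes D}$ with orthogonal projection $P_V$, let
$$\Delta(V)=\sup_{\|f\|\le1}\|f-P_Vf\|_\infty=\sup_{\mathbf x}\operatorname{dist}(k^{\otimes D}_{\mathbf x},V).$$
Ky Fan's inequality gives $\sum_{j>\dim V}\lambda_j(\rho)\le\Delta(V)^2$ for every design. Hence
$$N^*(\lambda)\le\dim V+\Delta(V)^2/\lambda.\tag{5}$$

Zhang and Simon (2022) "unravel" products of cosines by sorting the products of their indices. We keep the cosines in one coordinate, use the functions $e_j$ of Proposition 2.1 in the others, and sort by the products of the eigenvalues. A second space of the same kind handles some exceptional points. The next theorem shows that the resulting sieve is optimal in (5), up to a constant that does not depend on the dimension.

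**Theorem 3.4.** *Assume (Sob), and put*
$$A_D(\lambda)=\inf_{1/(2s)<\alpha\le1}\frac{\lambda^{-\alpha}Z_\alpha^{D-1}}{1+(1-\alpha)\sqrt D}.$$
*For the kernel $k^{\otimes D}$, all $D\ge1$ and all $\lambda>0$,*
$$cA_D(\lambda)\le\sup_{\rho\ \mathrm{product}}N_\rho(\lambda)\le N^*(\lambda)\le\inf_V\{\dim V+\Delta(V)^2/\lambda\}\le CA_D(\lambda).$$

## 4 Minimax Rates in Sparse Models

We now allow $d\ge D$ features in $[0,1]$, of which an unknown subset is active.

**(Sp)** There are a set $S\subset\{1,\dots,d\}$ with $|S|=D$ and a function $f^*$ with $\|f^*\|_{k^{\otimes D}}\le Q$ such that $f^0(\mathbf x)=f^*(\mathbf x^S)$.

Let $\mathfrak M(n,D,d,Q)$ be the minimax risk over all distributions satisfying (4) and (Sp). The following is our main result.

**Theorem 4.1.** *Assume (Sob). For all $n\ge2$, $1\le D\le d$ and $Q\ge1$,*
$$\mathfrak M(n,D,d,Q)\asymp\min\Big\{1,\ R_{n,D}+\frac{D\log(ed/D)}n\Big\},$$
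*where*
$$R_{n,D}=\inf_{1/(2s)<\alpha\le1}\left(\frac{Q^{2\alpha}\,Z_\alpha^{D-1}}{n\,\{1+(1-\alpha)\sqrt D\}}\right)^{1/(1+\alpha)}.$$
*The constants depend only on the univariate kernel.*

The rate is attained by fitting a clipped ridge estimator for each $S$ on half of the sample and selecting among the fits on the other half. This takes $\binom dD$ fits, so the factor $d^D$ in the cost of the penalized sieve estimator remains.

We have no closed form for $Z_\alpha$. It is the value of a concave program for one feature, and any trial design bounds it from both sides. With $\zeta_\alpha=\sum_j\omega_j^\alpha$, the uniform design gives
$$\zeta_\alpha\le Z_\alpha\le\zeta_\alpha^{1-\alpha}(2\zeta_\alpha-1)^\alpha.\tag{6}$$

## 5 Examples

We first return to the space behind (1).

**Corollary 5.1.** *Take $H=W_1$ and $Q=1$.*

1. *If $D\le\log n$, then $R_{n,D}=e^{O(D)}\{n^{-1}(\log(n)/D)^{D-1}\}^{2/3}$.*
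2. *If $D\ge1.53\log n$, then $\min(1,R_{n,D})\asymp\min\{1,\sqrt{(\coth1)^D/n}\}$.*
3. *The minimax risk tends to zero if and only if $(\coth1)^D+D\log(ed/D)=o(n)$.*
4. *We have $\theta(\beta)>1/2$ if and only if $\beta<\beta_0=\sup_\alpha(1-\alpha)/(2\log Z_\alpha)$. Moreover, $0.21<\beta_0<0.68$.*
5. *If $d=D$ and $D/\log n\to\beta\in(0,\infty)$, the minimax risk under the uniform design is at most $n^{-\theta'}$ for some $\theta'>\theta(\beta)$ and all large $n$.*

For fixed $D$, the minimax rate is thus $\{\log^{D-1}(n)/n\}^{2/3}+\log(ed)/n$, truncated at one. The extra factors in (1) and the density assumption can both be dropped. The rate $R_{n,D}=n^{-2/3+o(1)}$ persists for all $D=o(\log n)$, and consistency is lost at $D\approx3.67\log n$. Part 4 locates the range in which the model delivers the squared error $o(n^{-1/2})$ that semiparametric procedures ask of their nuisance estimates. Part 5 shows that calculations under the uniform design are too optimistic by a power of $n$.

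The next result applies to the Gaussian, Laplace and Matérn kernels on an interval, with any fixed bandwidth.

**Corollary 5.2.** *Suppose that $k(x,x)=1$ for all $x$ and that $\alpha_0<1$. Let*
$$\chi=\max_\mu\sum_j\lambda_j(\mu)\log\frac1{\lambda_j(\mu)}.$$
*Then $\theta(\beta)=1/2$ if $2\beta\chi\ge1$, and $\theta(\beta)>1/2$ otherwise.*

The number $\chi$ is the Holevo capacity of the pure-state channel $x\mapsto k_x$. The rate $n^{-1/2}$ is available for every kernel with unit diagonal. Smoothness improves its exponent only beyond $n=e^{2\chi D}$.

The same quantities govern the maximal information gain used in kernel bandits,
$$\gamma_n=\max_{\mathbf x_1,\dots,\mathbf x_n}\tfrac12\log\det\big(I+[k^{\otimes D}(\mathbf x_i,\mathbf x_j)]_{i,j}\big).$$

**Corollary 5.3.** *Under the conditions of Theorem 3.3,*
$$\frac{\log\gamma_n}{\log n}\longrightarrow\min\Big\{1,\ \inf_{0<\alpha\le1}(\alpha+\beta\log Z_\alpha)\Big\}.$$

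# Supplementary Material

## A Effective Dimension and Minimax Risk

In this section we prove Theorem 3.1. The upper bound is a leave-one-out argument of the kind used by Forster and Warmuth (2002) and Mourtada and Rosasco (2022). The lower bound builds a hard design by volume sampling (see Avron and Boutsidis, 2013).

### A.1 Upper Bound

**Lemma A.1.** *Let $\tau=(n+1)\lambda$ and $B=\tau I+\sum_{i\le n}K_{\mathbf X_i}\otimes K_{\mathbf X_i}$. The estimator $B^{-1}\sum_iY_iK_{\mathbf X_i}$, clipped to $[-1,1]$, has risk at most $Q^2\lambda+8N^*(\lambda)/n$.*

*Proof.* Let $\mathbf X$ be a new point from $\rho$. Put $v=\langle K_{\mathbf X},B^{-1}K_{\mathbf X}\rangle$ and $B_+=B+K_{\mathbf X}\otimes K_{\mathbf X}$, so that $B^{-1}K_{\mathbf X}=(1+v)B_+^{-1}K_{\mathbf X}$. Given the $n+1$ points, the unclipped prediction has variance at most $v$ and bias $-\tau(1+v)\langle K_{\mathbf X},B_+^{-1}f^0\rangle$.

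Use these expressions when $v\le1$, and bound the squared error of the clipped prediction by $4$ otherwise. The risk is then at most
$$4\tau^2E\langle K_{\mathbf X},B_+^{-1}f^0\rangle^2+8E\frac v{1+v}.$$
The operator $B_+$ is symmetric in the $n+1$ points. By exchangeability, the first term equals
$$\frac{4\tau^2}{n+1}E\langle f^0,(B_+-\tau I)B_+^{-2}f^0\rangle\le\frac{\tau Q^2}{n+1}=Q^2\lambda.$$
Likewise,
$$E\frac v{1+v}=\frac1{n+1}E\operatorname{tr}\{(B_+-\tau I)B_+^{-1}\}.$$
The trace is at most the effective dimension of the empirical design at $\lambda$, and hence at most $N^*(\lambda)$. ∎

### A.2 Lower Bound

**Lemma A.2.** *If $N_\rho(\lambda)\ge2m-1$ for an integer $m\ge1$, there are $m$ points whose kernel matrix $\mathbb K$ is invertible and satisfies $\operatorname{tr}\mathbb K^{-1}\le1/\lambda$.*

*Proof.* The hypothesis gives $\sum_{j\ge m}\lambda_j(\rho)\ge m\lambda$. Let $\Sigma_m$ be the $m$-th elementary symmetric function of the eigenvalues. Then
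$$m\Sigma_m=\sum_{|I|=m-1}\ \prod_{i\in I}\lambda_i(\rho)\sum_{j\notin I}\lambda_j(\rho)\ge m\lambda\,\Sigma_{m-1}>0.$$
Fredholm's formula states that $\int\det\mathbb K\,d\rho^{\otimes m}=m!\,\Sigma_m$. Draw $m$ points with density proportional to $\det\mathbb K$ with respect to $\rho^{\otimes m}$. By Cramer's rule,
$$E\operatorname{tr}\mathbb K^{-1}\le\frac{m\,(m-1)!\,\Sigma_{m-1}}{m!\,\Sigma_m}\le\frac1\lambda.\qquad∎$$

**Lemma A.3.** *There is an absolute constant $c_0>0$ with the following property. Let $\psi_1,\dots,\psi_m$ be orthonormal in $L_2(\rho)$, and let $\varepsilon^2\le m/n$. Suppose a class contains, up to $\rho$-null sets, all but a fraction $c_0$ of the functions*
$$f_\sigma=\varepsilon m^{-1/2}\sum_i\sigma_i\psi_i,\qquad\sigma\in\{\pm1\}^m.$$
*Then its minimax risk, under the design $\rho$ and standard normal noise, is at least $4c_0\varepsilon^2$.*

*Proof.* Neighbouring sign vectors give sample distributions with Kullback–Leibler divergence $2n\varepsilon^2/m\le2$. Assouad's argument (Tsybakov, 2009, Chapter 2) bounds the risk averaged over $\sigma$ from below by $8c_0\varepsilon^2$, for an absolute $c_0$. We may project any estimator onto the convex hull of the $f_\sigma$, after which its loss is at most $4\varepsilon^2$. The excluded sign vectors then contribute at most $4c_0\varepsilon^2$ to the average. ∎

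*Proof of Theorem 3.1.* The upper bound follows from Lemma A.1 and clipping.

The function $N^*$ is nonincreasing, and it is continuous because $\lambda N^*(\lambda)$ is nondecreasing. Let $\lambda_*$ solve $nQ^2\lambda=N^*(\lambda)$. The infimum in the theorem lies between $Q^2\lambda_*$ and $2Q^2\lambda_*$.

If $N^*(\lambda_*)\le1$, then $\lambda_*\le1/(nQ^2)\le\max K(\mathbf x,\mathbf x)$, and a point mass has effective dimension $1$. So in all cases $N^*(\lambda_*)\ge1$, and some design has $N_\rho(\lambda_*)\ge\max\{1,N^*(\lambda_*)/2\}$. Lemma A.2 supplies $m\ge nQ^2\lambda_*/6$ points with $\operatorname{tr}\mathbb K^{-1}\le1/\lambda_*$.

Take the uniform design on these points, and let $\psi_i$ be their normalized indicators. The minimum-norm interpolant of the values $\varepsilon\sigma_i$ has squared norm $\varepsilon^2\sigma^\top\mathbb K^{-1}\sigma$, whose average over $\sigma$ is at most $\varepsilon^2/\lambda_*$. Set $\varepsilon^2=\min(c_0,1/6)\min(1,Q^2\lambda_*)$. Markov's inequality and Lemma A.3 complete the proof. ∎

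## B Least Favourable Designs and Products

The set of designs is weakly compact, and $\mu\mapsto T_\mu$ is continuous in trace norm. Each eigenvalue is therefore continuous in $\mu$. By Fatou's lemma, the supremum (2) may be restricted to finitely supported designs.

For $\alpha_0<\alpha'<\alpha$ we have $\lambda_j(\mu)\le(Z_{\alpha'}/j)^{1/\alpha'}$. Hence $\operatorname{tr}T_\mu^\alpha$ and its derivative in $\alpha$ are jointly continuous in $(\alpha,\mu)$ for $\alpha>\alpha_0$.

We use the following inequality twice. Let $(e_j)$ be an orthonormal basis, let $\lambda_j$ be positive weights, and put $t_j=\langle e_j,T_\mu e_j\rangle=\int e_j^2\,d\mu$. Jensen's and Hölder's inequalities give
$$\operatorname{tr}T_\mu^\alpha\le\sum_jt_j^\alpha\le\Big(\sum_j\lambda_j^\alpha\Big)^{1-\alpha}\Big(\int\sum_j\lambda_j^{\alpha-1}e_j^2\,d\mu\Big)^\alpha.\tag{7}$$
The choice $e_j=\sqrt{\omega_j}\phi_j$, $\lambda_j=\omega_j$ also proves (6).

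*Proof of Proposition 2.1.* A maximizer exists by compactness. Let $T$ be its operator, and put $c_\alpha=\sin(\pi\alpha)/\pi$. We use the identities
$$t^\alpha=\alpha c_\alpha\int_0^\infty\log(1+t/u)\,u^{\alpha-1}du,\qquad t^{\alpha-1}=c_\alpha\int_0^\infty\frac{u^{\alpha-1}}{t+u}\,du.\tag{8}$$
For $\delta>0$, the operator $(T+\delta k_x\otimes k_x)/(1+\delta)$ comes from a design. The formula for the determinant of a rank-one perturbation therefore gives
$$\alpha c_\alpha\int_0^\infty\log\big(1+\delta\langle k_x,(T+u)^{-1}k_x\rangle\big)\,u^{\alpha-1}du\le\{(1+\delta)^\alpha-1\}Z_\alpha.$$
Divide by $\delta$ and let $\delta\downarrow0$. By monotone convergence,
$$c_\alpha\int_0^\infty\langle k_x,(T+u)^{-1}k_x\rangle\,u^{\alpha-1}du\le Z_\alpha.$$
The integral would diverge if $k_x$ had a component in the null space of $T$. Since the $k_x$ span a dense subspace, $T$ is injective. Now (8) gives (3).

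If $\mu$ is another maximizer, both inequalities in (7) are equalities. The first forces every $e_j$ to be an eigenvector of $T_\mu$, and the second forces $t_j=\lambda_j$. Thus $T_\mu=T$. ∎

*Proof of Proposition 3.2.* Product designs give "$\ge$", and the case $\alpha=1$ is immediate. For $\alpha<1$, it suffices to bound designs supported on $F^D$ with $F$ finite. Apply Proposition 2.1 to the restriction of $k$ to $F$. The products $e_{\mathbf j}=\bigotimes_ie_{j^i}$ and $\lambda_{\mathbf j}=\prod_i\lambda_{j^i}$ make both sums in (3) at most $Z_\alpha^D$ on $F^D$. Now apply (7). ∎

The remaining proofs use two measures on the real line, both supported on the points $\ell_j=-\log\lambda_j\ge-\log\kappa$:
$$p=\sum_j\frac{\lambda_j^\alpha}{Z_\alpha}\,\delta_{\ell_j},\qquad p_x=\sum_j\frac{\lambda_j^{\alpha-1}e_j(x)^2}{Z_\alpha}\,\delta_{\ell_j}.\tag{9}$$
By (3), $p$ is a probability measure and $p_x$ has mass at most one. Also $p=\int p_x\,d\mu_\alpha(x)$.

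The mean $\bar\ell(\alpha)$ of $p$ is continuous on $(\alpha_0,1)$. Indeed, as $\alpha'\to\alpha$, every limit point of $\mu_{\alpha'}$ is a maximizer at $\alpha$, and all such maximizers have the same eigenvalues.

## C Unravelling and Approximation in Sobolev Spaces

In this section we assume (Sob) and prove Theorem 3.4. By continuity, it suffices to consider $\alpha<1$. Write
$$a=\alpha-\frac1{2s},\qquad b=1-\alpha,\qquad r=D-1,\qquad h(u)=\min\{u,u^{1/(2s)}\}.$$
No constant below depends on $\alpha$.

Condition (Sob) gives
$$\sum_i\min(1,\omega_iu)\asymp h(u),\qquad u>0.\tag{10}$$
Apply (5) in one dimension to the span of the cosines with $\omega_i\ge\lambda$. Since $\phi_i^2\le2$, every univariate design has at most $C\lambda^{-1/(2s)}$ eigenvalues of size at least $\lambda$. Together with the lower bound in (6), this yields
$$Z_\alpha\asymp1/a,\qquad p([t,t+1])\le Cae^{-at}.\tag{11}$$
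In particular, $\int|t|^3dp\le C/a^3$, and $\bar\ell(\alpha)\to\infty$ as $a\to0$.

### C.1 Spread of the Least Favourable Spectrum

We need the measures (9) to be spread out at scale $1/a$. We prove this outside a set of points at which a different basis does much better.

Let $T'=T_\alpha+T_{\mathrm{unif}}$, where $T_{\mathrm{unif}}$ is the operator of the uniform design. Put $w(x)=\langle k_x,T'^{\,\alpha-1}k_x\rangle$. Since $T'/2$ comes from a design, $\operatorname{tr}T'^{\,\alpha}\le2Z_\alpha$. Since $T'\ge T_\alpha$, (8) and (3) give $w(x)\le Z_\alpha$.

Fix $\eta=4^{-4s-1}$. Call $x$ *regular* if $w(x)>\eta Z_\alpha$.

**Lemma C.1.** *There is $\delta>0$, depending only on $k$, with the following property. For every $\alpha$, the measure $p$, and each $p_x$ with $x$ regular, gives mass at most $1-\delta$ to every interval of length $\delta/a$.*

*Proof.* We first treat small $a$. Suppose that $p_x(I)>1-\delta$ for an interval $I$ of length $\delta/a$, where $\delta<1$. Let $U$ be the set of $u>0$ such that $-\log u$ is within $\delta/a$ of $I$. We split the integral
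$$w(x)=c_\alpha\int_0^\infty\langle k_x,(T'+u)^{-1}k_x\rangle\,u^{\alpha-1}du$$
into its parts on and off $U$.

On $U$, use $T'\ge T_{\mathrm{unif}}$. By (10), the inner product is at most $Cu^{-1/(2s)}$. Since $I$ meets $[-\log\kappa,\infty)$, we have $u^a\le C$ on $U$. This part is therefore at most
$$C\int_U\frac{du}u=\frac{3C\delta}a\le C'\delta Z_\alpha.$$

Off $U$, use $T'\ge T_\alpha$, expand in the basis $(e_j)$, and substitute $u=\lambda_jv$ in the $j$-th term. The terms with $\ell_j\notin I$ contribute at most $\delta Z_\alpha$. The others contribute at most
$$Z_\alpha c_\alpha\int_{|\log v|>\delta/a}\frac{v^{\alpha-1}}{1+v}\,dv\le Z_\alpha\big(e^{-\alpha\delta/a}+e^{-b\delta/a}\big).$$

Choose $\delta$ small and then $a_1>0$ small. For $a\le a_1$ we obtain $w(x)\le\eta Z_\alpha$, so $x$ is not regular. Also $p(I)\le C(\delta+a)$ for every interval of length $\delta/a$, by (11). This proves the lemma for $a\le a_1$.

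Now let $a>a_1$. The kernel is strictly positive, so by the Perron–Frobenius–Jentzsch theorem, every design has a simple top eigenvalue with a positive eigenfunction. Compactness of the set of designs then gives $\ell_2-\ell_1\ge c$.

The eigenvalue equation, together with $e_1\le\sqrt\kappa$ and $\int e_1^2\,d\mu_\alpha=\lambda_1$, gives
$$e_1(x)=\lambda_1^{-1}\int k(x,y)e_1(y)\,d\mu_\alpha(y)\ge\frac{\min k}{\sqrt\kappa}.$$
Hence $p_x(\{\ell_1\})\ge ca_1$ for every $x$.

By uniqueness, $T_\alpha$ commutes with the reflection $x\mapsto1-x$. So $e_1$ lies in the closed span of the $\phi_j$ with $j$ odd, and
$$e_1(x)^2\le\sum_{j\text{ odd}}\omega_j\phi_j(x)^2\le\kappa-2\omega_2.$$
Since $k(0,0)=\kappa$, inequality (3) at $0$ gives $Z_\alpha\ge\lambda_1^{\alpha-1}\kappa$. Therefore $p_x(\{\ell_1\})\le1-2\omega_2/\kappa$.

A sufficiently short interval either misses $\ell_1$ or contains no other $\ell_j$. After decreasing $\delta$, the assertion follows for every $p_x$, and hence for their average $p$. ∎

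### C.2 Construction of the Sieve

Define $g(t)=e^{at}$ for $t\le0$ and $g(t)=e^{-bt}$ for $t\ge0$. Then
$$h(u)=u^\alpha g(-\log u)\le u^\alpha.\tag{12}$$
Put $t_0=\log(1/\lambda)$. Below, $\mathbf j$ indexes the last $r$ coordinates.

*Proof of the upper bound in Theorem 3.4.* Fix $\alpha$. Let $V_1$ be spanned by the functions $\phi_i\otimes e_{\mathbf j}$ with $\omega_i\lambda_{\mathbf j}\ge\lambda$. Summing over $i$ by (10), and then using (12), gives
$$\dim V_1\le C\sum_{\mathbf j}h(\lambda_{\mathbf j}/\lambda)=C\lambda^{-\alpha}Z_\alpha^r\int g(t-t_0)\,p^{*r}(dt)\tag{13}$$
and
$$\begin{aligned}\frac{\operatorname{dist}(k^{\otimes D}_{\mathbf x},V_1)^2}\lambda&\le C\sum_{\mathbf j}\frac{e_{\mathbf j}(x^2,\dots,x^D)^2}{\lambda_{\mathbf j}}\,h(\lambda_{\mathbf j}/\lambda)\\&=C\lambda^{-\alpha}Z_\alpha^r\int g(t-t_0)\,(p_{x^2}*\cdots*p_{x^D})(dt).\end{aligned}\tag{14}$$
These bounds suffice if $r=0$, so let $r\ge1$.

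We use the Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2). If each of $m$ probability measures gives mass at most $1-\delta$ to every interval of length $L$, then their convolution gives mass at most $C/\sqrt{m\delta}$ to every such interval. The inequality extends to measures of mass at most one, by spreading the missing mass over a very long interval.

Suppose at least half of $x^2,\dots,x^D$ are regular. By Lemma C.1, the convolutions in (13) and (14) give mass at most $C/\sqrt r$ to intervals of length $\delta/a$. Partition the line into such intervals. The maxima of $g$ on them sum to at most $C(1+a/b)\le C'/b$. Both integrals are therefore at most
$$C\min\Big\{1,\frac1{b\sqrt r}\Big\}\le\frac{C'}{1+b\sqrt D}.$$

For the remaining points, construct $V_2$ in the same way from the eigenpairs of $T'$, with the threshold $\lambda'=4^{r/\alpha}\lambda$. The same calculation, using only $h(u)\le u^\alpha$, gives
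$$\dim V_2\le C\lambda'^{-\alpha}(2Z_\alpha)^r=C2^{-r}\lambda^{-\alpha}Z_\alpha^r.$$
At a point where at least half of the last $r$ coordinates are not regular, it gives
$$\frac{\operatorname{dist}(k^{\otimes D}_{\mathbf x},V_2)^2}\lambda\le\frac{C\lambda'^{\,1-\alpha}}\lambda\prod_{i=2}^Dw(x^i)\le C\big(4^{2s}\sqrt\eta\big)^r\lambda^{-\alpha}Z_\alpha^r=C2^{-r}\lambda^{-\alpha}Z_\alpha^r.$$

Thus $V=V_1+V_2$ satisfies
$$\dim V+\frac{\Delta(V)^2}\lambda\le\frac{C\lambda^{-\alpha}Z_\alpha^r}{1+b\sqrt D}.$$
Take the infimum over $\alpha$. ∎

### C.3 A Matching Product Design

*Proof of the lower bound in Theorem 3.4.* For $r=0$, use the uniform design and (10). For $r\ge1$, take $\rho=\mathrm{unif}\otimes\mu_\alpha^{\otimes r}$. By (10) and (12),
$$N_\rho(\lambda)\ge c\lambda^{-\alpha}Z_\alpha^r\,Eg\big(W+r\bar\ell(\alpha)-t_0\big),$$
where $W$ is the centred sum of $r$ independent variables with law $p$. It suffices to find one $\alpha$ for which the expectation is at least $c/(1+b\sqrt D)$.

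By Lemma C.1 and (11), each summand has variance $\asymp a^{-2}$ and third absolute central moment at most $Ca^{-3}$. Rosenthal's inequality gives $E|W|^3\le C(EW^2)^{3/2}$. Hölder's inequality then gives $EW_+=EW_-\ge c(EW^2)^{1/2}$, and so
$$P(W\ge0)\ge c,\qquad P(W\le0)\ge c.\tag{15}$$

Suppose first that $r\bar\ell(\alpha)=t_0$ has no solution. Since $\bar\ell$ is continuous and tends to infinity as $a\to0$, we have $r\bar\ell(\alpha)>t_0$ for all $\alpha$. The expectation is then at least
$$P(W\ge0)-bE|W+r\bar\ell(\alpha)-t_0|.$$
The last term tends to zero as $\alpha\uparrow1$, so the expectation is at least $c/2$ for some $\alpha$.

Otherwise, choose a solution $\alpha$. For any $M\ge1$, we have $g\ge e^{-M}$ on $[-M/a,1/b]$. By the Berry–Esseen theorem (Petrov, 1995, Chapter 5), the probability that $W$ lies in this interval is within $C_1/\sqrt r$ of the corresponding normal probability.

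The normal probability of $[-M/a,0]$ is at least $c\min(1,M/\sqrt r)$. We can fix constants $M$ and $r_0$ such that it is at least $(C_1+1)/\sqrt r$ for $r\ge r_0$. The normal probability of $[0,1/b]$ is at least $c\min\{1,a/(b\sqrt r)\}$. Since $a+b$ is a positive constant, we obtain, for $r\ge r_0$,
$$Eg(W)\ge c\Big(\frac1{\sqrt r}+\min\Big\{1,\frac a{b\sqrt r}\Big\}\Big)\ge\frac{c'}{1+b\sqrt D}.$$

For $r<r_0$, (15) and Chebyshev's inequality give $P(-M'/a\le W\le0)\ge c/2$ for a constant $M'$. Hence $Eg(W)\ge c'$. ∎

## D Minimax Risk under Sparse Tensor Product Models

*Proof of Theorem 4.1.* For $A>0$ and $0<\alpha\le1$, the infimum over $\lambda$ of $Q^2\lambda+A\lambda^{-\alpha}$ is within a factor $2$ of $(Q^{2\alpha}A)^{1/(1+\alpha)}$. Theorems 3.1 and 3.4 therefore show that the minimax risk for a known $S$ is of order $\min(1,R_{n,D})$. The proof of Theorem 3.1 also shows that $R_{n,D}\ge c/n$.

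*Upper bound.* Compute the estimator of Lemma A.1 for each $S$ on the first half of the sample. Select the fit with the least squared error on the second half.

For a fixed function $f$ bounded by one, the excess loss $(Y-f(\mathbf X))^2-(Y-f^0(\mathbf X))^2$ has mean $\|f-f^0\|^2_{L_2(\rho)}$. By (4), it satisfies Bernstein's moment condition with variance factor $C\|f-f^0\|^2_{L_2(\rho)}$ and scale $C$. Bernstein's inequality and a union bound show that the selected fit has risk at most
$$C\Big\{\min_SE\|\hat f_S-f^0\|_{L_2(\rho)}^2+\frac{1+\log\binom dD}n\Big\}.$$
This is at most $C\{R_{n,D}+D\log(ed/D)/n\}$, and it is also bounded by a constant.

*Lower bound.* It remains to obtain the second term. Since $R_{n,D}\ge c/n$, we may assume that $D\log(ed/D)$ exceeds a large constant.

Let $D'=\max(1,\lfloor D/2\rfloor)$, and form $D'$ disjoint blocks of $\lfloor d/D'\rfloor\ge2$ features. Consider sets $S$ that contain one feature from each block. The Gilbert–Varshamov bound gives at least $\exp\{cD\log(ed/D)\}$ such sets with $|S\setminus S'|\ge D'/4$ for all $S\ne S'$.

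Let the features be independent, equal to $1$ with probability $1/(2D')$ and to $0$ otherwise. For $0<\varepsilon\le1$, put
$$f_S(\mathbf x)=\varepsilon\prod_{i\in S}\frac{k(0,x^i)}\kappa.$$
Both $k_0/\kappa$ and the constant $1$ have norm at most one. So $f_S$ satisfies (Sp), and $0\le f_S\le\varepsilon$.

With probability at least $c$, exactly one feature of $S\cup S'$ equals $1$, and it belongs to $S\setminus S'$. On this event, $|f_S-f_{S'}|=\varepsilon\{1-k(0,1)/\kappa\}\ge c\varepsilon$. Thus the squared distances are at least $c\varepsilon^2$. Under standard normal noise, the Kullback–Leibler divergences are at most $n\varepsilon^2/2$. Fano's inequality with $\varepsilon^2=c\min\{1,D\log(ed/D)/n\}$ completes the proof. ∎

## E General Product Kernels

Assume $\kappa\ge1$, and define the concave function
$$\Psi(t)=\inf_{0<\alpha\le1}(\alpha t+\log Z_\alpha),\qquad t>0.$$
It satisfies $0\le\Psi(t)\le t+\log\kappa$. The next lemma produces many eigenfunctions under a product design. Its pointwise bound ensures that their random combinations are bounded, as (4) requires.

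**Lemma E.1.** *Fix $t>0$ and $\delta'>0$. For all large $D$, there are a product design $\rho$ with $\log|\operatorname{supp}\rho|$ at most linear in $D$, and $m\ge e^{D(\Psi(t)-\delta')}$ eigenfunctions $\psi_i$ of $T_\rho$, orthonormal in $L_2(\rho)$, such that*
$$\|\psi_i\|_{k^{\otimes D}}^2\le e^{tD+o(D)},\qquad\sum_i\psi_i^2\le me^{o(D)}\quad\text{on }\operatorname{supp}\rho.$$

*Proof.* Let $\delta>0$ be small, and choose $x_0$ with $k(x_0,x_0)=\kappa$. By compactness of $[\delta,1-\delta]$, there is a finite set $F\ni x_0$ such that
$$\alpha t+\log Z_\alpha(k|_F)\ge\Psi(t)-\delta\qquad\text{for all }\alpha\in[\delta,1-\delta].$$
In the rest of this proof, $Z_\alpha$, $\mu_\alpha$ and $\bar\ell$ refer to $k|_F$. Put $\mathcal H(\alpha)=\alpha\bar\ell(\alpha)+\log Z_\alpha$. We choose $\alpha$ and a fraction $q\in(0,1]$ according to one of three cases, which are exhaustive because $\bar\ell$ is continuous.

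- If $\bar\ell(\alpha)=t$ for some $\alpha\in[\delta,1-\delta]$, take this $\alpha$ and $q=1$.
- If $\bar\ell(\delta)<t$, take $\alpha=\delta$ and $q=1$. Since $\bar\ell\ge-\log\kappa$, we have $\mathcal H(\alpha)\ge\Psi(t)-\delta-\delta(t+\log\kappa)$.
- If $\bar\ell(1-\delta)>t$, take $\alpha=1-\delta$ and $q=(t+\log\kappa)/(\bar\ell(\alpha)+\log\kappa)$. Since $Z_\alpha\ge\kappa^\alpha$, we have $q\mathcal H(\alpha)\ge(1-\delta)(t+\log\kappa)$.

If $\delta$ is small enough, then in every case
$$q\mathcal H(\alpha)>\Psi(t)-\delta',\qquad q\bar\ell(\alpha)-(1-q)\log\kappa\le t.$$

Give the first $r=\lfloor qD\rfloor$ features the law $\mu_\alpha$, independently, and fix the others at $x_0$. Take the functions
$$\psi_{\mathbf j}(\mathbf x)=\lambda_{\mathbf j}^{-1/2}e_{\mathbf j}(x^1,\dots,x^r)\prod_{i>r}\frac{k(x_0,x^i)}\kappa,\qquad\text{for }|\log\lambda_{\mathbf j}+r\bar\ell(\alpha)|\le r^{2/3}.$$
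Their squared norms are $\lambda_{\mathbf j}^{-1}\kappa^{-(D-r)}\le e^{tD+o(D)}$.

By Chebyshev's inequality, these indices carry at least half of the total weight $\sum_{\mathbf j}\lambda_{\mathbf j}^\alpha=Z_\alpha^r$ for large $D$. Their number is therefore at least $e^{r\mathcal H(\alpha)-o(D)}$. On the support, (3) gives
$$\sum_{\mathbf j}\psi_{\mathbf j}^2\le Z_\alpha^r\max_{\mathbf j}\lambda_{\mathbf j}^{-\alpha}\le e^{r\mathcal H(\alpha)+o(D)}.\qquad∎$$

*Proof of Theorem 3.3.* Lemma A.1 and Proposition 3.2 bound the risk by $9(Z_\alpha^D/n)^{1/(1+\alpha)}$ for every $\alpha$. The risk is also at most one. This proves the upper bound.

For the lower bound, fix $\theta''>\theta'>\theta(\beta)$ and put $t=\theta'/\beta$. The definition of $\theta(\beta)$ gives
$$\beta\Psi(t)\ge1-\theta(\beta)>1-\theta'.$$
For large $n$, Lemma E.1 therefore supplies $m\ge n^{1-\theta'}$ functions. Use them in Lemma A.3 with $\varepsilon^2=n^{-\theta''}\le m/n$.

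The $\psi_i$ are orthogonal in $H^{\otimes D}$, so every $f_\sigma$ has squared norm at most $n^{\theta'-\theta''+o(1)}\le1$. By Hoeffding's inequality and a union bound over the support, $|f_\sigma|\le\varepsilon e^{o(D)}\le1$ there, for all but a vanishing fraction of the $\sigma$. The minimax risk under this product design is thus at least $4c_0n^{-\theta''}$. Let $\theta''\downarrow\theta(\beta)$. ∎

## F Calculations for the Examples

*Proof of Corollary 5.1.* Write $L=\log n$, $a=\alpha-1/2$ and $b=1-\alpha$.

For part 1, we have $\log Z_\alpha=\log(1/a)+O(1)$ by (11), and $2/3-1/(1+\alpha)\asymp a$. The logarithm of the expression minimized in $R_{n,D}$ is therefore
$$-\tfrac23L+\Theta(aL)+\tfrac23(D-1)\log(1/a)+O(D).$$
Its infimum is $-\frac23L+\frac23(D-1)\log(L/D)+O(D)$, and this order is reached at $a=D/(4L)$.

The design with mass $1/2$ at each endpoint has eigenvalues $\kappa\pi_\pm$, where $\pi_\pm=(1\pm1/\cosh1)/2$. The entropy of $(\pi_+,\pi_-)$ is $\chi_0=0.4652\ldots$, and $\log\kappa=0.2723\ldots$. Jensen's inequality gives
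$$\log Z_\alpha\ge\log\kappa+b(\chi_0-\log\kappa).\tag{16}$$
With $u=L-D\log\kappa$, it follows that
$$\log\frac{Z_\alpha^{D-1}}{n(1+b\sqrt D)}\ge-u+b\{D(\chi_0-\log\kappa)-\sqrt D\}-C.\tag{17}$$

The right side of (17) is at least $-u-C'$. So $R_{n,D}$ is bounded away from zero whenever $\kappa^D/n$ is. The choice $\alpha=1$ gives $R_{n,D}\le e^{-u/2}$. Together with Theorem 4.1, this proves part 3.

The right side of (17) also equals
$$-\frac{(1+\alpha)u}2+b\Big\{\frac{D(2\chi_0-\log\kappa)-L}2-\sqrt D\Big\}-C.$$
Since $1.53(2\chi_0-\log\kappa)>1$, the term in braces is bounded below when $D\ge1.53L$. Then $R_{n,D}\ge ce^{-u/2}$, which proves part 2.

The criterion in part 4 is a rearrangement of the definition of $\theta$. Inequality (16) with $b\le1/2$ gives $\beta_0<0.68$. Also $\zeta_{3/4}\le1+\pi^{-3/2}\sum_jj^{-3/2}<1.47$. So (6) gives $\log Z_{3/4}<0.594$, and $\beta_0>0.21$.

For part 5, estimate by sample means the coefficients of the cosine products with $\prod_i\omega_{j^i}\ge\lambda$. Under the uniform design, the risk is at most $\lambda+2\lambda^{-\alpha}\zeta_\alpha^D/n$ for every $\alpha>1/2$, including $\alpha>1$. This gives the exponent $(1-\beta\log\zeta_\alpha)/(1+\alpha)$.

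If $\theta(\beta)=0$, take $\alpha$ large, so that $\zeta_\alpha$ is close to one. Otherwise, take the $\alpha\in(1/2,1]$ that attains $\theta(\beta)$, and note that $\zeta_\alpha<Z_\alpha$. For $\alpha<1$ this holds because the uniform design violates the optimality condition (3) at $x=0$. For $\alpha=1$ it holds because $\zeta_1=(1+\kappa)/2<\kappa$. ∎

*Proof of Corollary 5.2.* The choice $\alpha=1$ gives $\theta(\beta)\ge1/2$. The inequality is strict if and only if $2\beta\log Z_\alpha/(1-\alpha)<1$ for some $\alpha<1$.

Since $\operatorname{tr}T_\mu=1$, the quantity $\log(\operatorname{tr}T_\mu^\alpha)/(1-\alpha)$ is the Rényi entropy of the eigenvalues. It decreases to their Shannon entropy as $\alpha\uparrow1$. By the continuity established in Appendix B and Dini's theorem, the convergence is uniform in $\mu$. Hence $\inf_{\alpha<1}\log Z_\alpha/(1-\alpha)=\chi$. ∎

*Proof of Corollary 5.3.* Since $\log(1+u)\le u^\alpha/\alpha$, Proposition 3.2 gives $\gamma_n\le n^\alpha Z_\alpha^D/(2\alpha)$. Hadamard's inequality gives $\gamma_n\le\frac n2\log(1+\kappa^D)=n^{1+o(1)}$.

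Conversely, Lemma E.1 with $t\uparrow1/\beta$ gives $N^*(1/n)\ge n^{\beta\Psi(1/\beta)-o(1)}$. By Lemma A.2, there are $m\le n$ points with
$$m\ge n^{\min\{1,\,\beta\Psi(1/\beta)\}-o(1)},\qquad\operatorname{tr}\mathbb K^{-1}\le n.$$
At least half of the eigenvalues of $\mathbb K$ are then at least $m/(2n)$. Repeating each point $\lfloor n/m\rfloor$ times gives $\gamma_n\ge\frac m4\log\frac54$. ∎
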